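# LOWER BOUNDS FOR VORONOI APPROXIMATION OF STOCHASTIC MATHEMATICAL PROGRAMS WITH VERTICAL COMPLEMENTARITY CONSTRAINTS

Claude

*Autonomous unpublished manuscript*

**Abstract.** A stochastic mathematical program with vertical complementarity constraints (SMPVCC) can be discretized by choosing $N$ nodes in $\mathbb R^q$ and giving each node the probability of its Euclidean Voronoi cell. For Lipschitz data and compact support, known stability results give an error $O(N^{-1/q})$ for well-spread nodes. We ask how much is gained if the nodes are chosen with full knowledge of the problem. For each $q\ge2$ we first construct a fixed SMPVCC, affine in the decision and Hölder continuous in the random vector, whose least error over all sets of at most $N$ nodes has exact order $N^{-2/q}$. Two freely weighted scenarios solve this problem exactly. We then construct, for each $k\ge1$, a fixed SMPVCC with $C^{k-1,1}$ data and an unbounded density for which every node set has error at least of order $N^{-2k/q}(\log N)^{-k-2}$. For Lipschitz data ($k=1$) this is sharp up to logarithmic factors. The constants in the lower bounds do not depend on $q$, so the Voronoi weights alone cause a curse of dimensionality.

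*2020 Mathematics Subject Classification.* Primary: 90C15, 90C31; Secondary: 90C33, 65D32.

*Key words and phrases.* SMPVCC, Voronoi projection, scenario generation, lower bound, curse of dimensionality.

## 1. Introduction

Mathematical programs with equilibrium constraints model decisions that must anticipate the response of a system in equilibrium. When the data are random, the expectations involved can rarely be evaluated, and the distribution is replaced by finitely many scenarios. A standard rule moves all probability to the nearest scenario. It underlies optimal quantization [9, 17] and the optimal redistribution rule of scenario reduction [8].

We examine this rule for the SMPVCC of [4, 12]:

$$
\begin{aligned}
\min\quad &\mathbb E_P[f(z,\xi)]\\
\text{s.t.}\quad &z\in Z,\\
&\min\{\mathbb E_P[F_1(z,\xi)],\dots,\mathbb E_P[F_l(z,\xi)]\}=0.
\end{aligned}\tag{1}
$$

Here $Z\subset\mathbb R^n$ is compact and convex, $P$ has compact support $\Xi\subset\mathbb R^q$, and $f$ and $F_i$ are continuous with values in $\mathbb R$ and $\mathbb R^m$ respectively.

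Under a uniform error bound, Liu [12] estimates the effect of replacing $P$ by $Q$ through a distance $d_{\mathcal G}(P,Q)$ tailored to (1). When $Q$ is a Voronoi projection of $P$, this yields an error of the order of the fill distance of the nodes. For a full-dimensional support, that order is at best $N^{-1/q}$. Liu also remarks that the tailored estimate is usually far smaller. One may therefore hope that nodes adapted to $f$, $F$ and $P$ give a rate independent of $q$, at least when $n$, $l$ and $m$ are small. We show that they need not.

The lower bounds known to us do not decide this question. Those for the Wasserstein distance [9, 18] and for quadrature [6, 15] take the worst integrand after the nodes or the algorithm have been fixed. They say nothing about nodes designed for one given problem. For a fixed smooth integrand, errors of order $N^{-2/q}$ are known for special nodes. See Lemaire, Montes and Pagès [11] for stationary quantizers, and Abadie and Imbens [1] and Viel, Truquet and Yamane [19] for independent samples. These are the closest earlier results. They leave open that other nodes make the errors of different cells cancel.

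Our contributions are the following.

- We construct a fixed SMPVCC with one decision variable, affine in $z$ and Hölder continuous in $\xi$, whose best Voronoi approximation has error between two absolute multiples of $N^{-2/q}$. This holds for all $q\ge2$ and $N\ge1$, and for the optimal value, the solution and the M-stationary point.
- We construct a fixed SMPVCC with jointly Lipschitz data whose best Voronoi approximation has error $N^{-2/q}$ up to logarithmic factors. Thus, under the hypotheses of [12, Corollary 1], no method of selecting nodes can guarantee an exponent larger than $2/q$. For $C^{k-1,1}$ data we prove a lower bound with exponent $2k/q$.
- We deduce that, in the Lipschitz example, accuracy $\epsilon$ requires more than $(C\epsilon\log^3(e/\epsilon))^{-q/2}$ nodes, with $C$ absolute. Sample average approximation needs only $O(\epsilon^{-2})$ points at any fixed confidence level.

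To our knowledge these are the first such bounds that hold for one fixed problem and all node sets. They give a reason for changing the weights as well as the nodes, as is done in [3, 10, 16]. The main tool is an identity along rays which shows that nearest-node projection is biased toward a point where the mass concentrates.

Both examples use such a concentration: the first distribution has an atom and the second has an unbounded density. We do not determine whether other Lipschitz problems force an exponent smaller than $2/q$, and we do not claim sharpness for $k\ge2$.

Section 2 fixes the notation and proves two lemmas. Section 3 contains the examples and the lower bounds. Section 4 treats random nodes, gives the matching upper bound for the Lipschitz example, and compares Voronoi weights with equal weights.

## 2. Preliminaries

Throughout, $q\ge2$, $\|\cdot\|$ is the Euclidean norm, $B(y,s)$ is the closed ball with center $y$ and radius $s$, and $\Xi=B(0,1)$. We write $d(y,X)$ for the distance from a point to a set, $\operatorname{dist}_D(X,Y)=\sup_{x\in X}d(x,Y)$, and $\operatorname{dist}_H$ for the Hausdorff distance. We set
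$$
h:=N^{-1/q}.
$$
Let $\sigma$ be the uniform distribution on the unit sphere. A distribution has *radial density* $w$ if it is the law of $r\theta$, where $r$ has density $w$ on $(0,1]$ and $\theta\sim\sigma$ is independent of $r$.

Let $\mathcal F_Q$, $S_Q$ and $V_Q$ be the feasible set, solution set and optimal value of (1) with $Q$ in place of $P$. The tailored distance is
$$
d_{\mathcal G}(P,Q)=\sup_{g\in\mathcal G}|\mathbb E_P[g]-\mathbb E_Q[g]|,
$$
where $\mathcal G$ consists of the functions $f(z,\cdot)$ and $F_{ij}(z,\cdot)$, $z\in Z$.

The results of [12] assume feasibility and an error bound for $Q$ near $P$, and a growth condition for the solution sets. Our examples satisfy these assumptions for every distribution $Q$ on $\Xi$, with constants one: $\mathcal F_Q\ne\emptyset$ and, for all $z\in Z$,
$$
d(z,\mathcal F_Q)\le\big\|\min_i\mathbb E_Q[F_i(z,\xi)]\big\|,\qquad
\mathbb E_P[f(z,\xi)]-V_P\ge d(z,S_P).\tag{2}
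$$

**Definition 2.1.** Let $X\subset\Xi$ be finite and nonempty. Let $T:\Xi\to X$ be any Borel map with $\|T(y)-y\|=d(y,X)$. We call $P\circ T^{-1}$ a *Voronoi projection* of $P$ on $X$. The set of all Voronoi projections of $P$ on at most $N$ nodes is denoted by $\mathcal V_N(P)$.

This is the construction of [12, Section 4], with ties broken arbitrarily. Given $X$, put
$$
D(y):=d(y,X)^2,\qquad A(r):=\int D(r\theta)\,\sigma(d\theta).
$$

The first lemma starts from the classical fact that $\|y\|^2-D(y)$ is a maximum of affine functions; see Asplund [2].

**Lemma 2.2.** *Let $0<a\le1$. Then the following assertions hold.*

(i) *For every $J\in C^1[a,1]$,*
$$
\int_a^1\!\!\int J(r)\,\frac{\|T(r\theta)\|^2-r^2}{2r^2}\,\sigma(d\theta)\,dr
=\frac{J(a)A(a)}{2a}-\frac{J(1)A(1)}2+\int_a^1\frac{J'(r)A(r)}{2r}\,dr.\tag{3}
$$

(ii) *Let $\mu$ have radial density $w$. Let $g\in C[0,1]\cap C^1(0,1]$ be nondecreasing, with $s\mapsto g(\sqrt s)$ concave. If $J(r):=rw(r)g'(r)$ is in $C^1[a,1]$, then*
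$$
\int_{\|y\|>a}\big[g(\|T(y)\|)-g(\|y\|)\big]\,\mu(dy)
\le\frac{J(a)A(a)}{2a}+\int_a^1\frac{J'(r)A(r)}{2r}\,dr.\tag{4}
$$

**Proof.** Part (i). Fix a unit vector $\theta$. The function
$$
r\mapsto D(r\theta)-r^2=\min_{x\in X}\big(\|x\|^2-2r\,\theta^Tx\big)
$$
is continuous and piecewise affine. Away from its finitely many break points, every minimizer gives the same slope and intercept. The intercept is therefore $\|T(r\theta)\|^2$, and
$$
\|T(r\theta)\|^2-r^2=D(r\theta)-r\frac{d}{dr}D(r\theta)=-r^2\frac{d}{dr}\frac{D(r\theta)}{r}.
$$
Multiply by $J(r)/(2r^2)$, integrate by parts on $[a,1]$, and average over $\theta$.

Part (ii). For $\|y\|=r>0$, concavity gives
$$
g(\|T(y)\|)-g(r)\le\frac{g'(r)}{2r}\big(\|T(y)\|^2-r^2\big).
$$
Integrate this inequality, and use (3) and $J(1)\ge0$. □

The second lemma is the usual volume estimate of quantization theory, with a constant independent of $q$.

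**Lemma 2.3.** *If $X$ has at most $N$ points, then $\int_{1/4}^{1/2}A(r)\,dr\ge h^2/128$.*

**Proof.** Let $\mu$ have radial density $4$ on $[1/4,1/2]$. Its Lebesgue density is at most $4^q/(q\omega_q)$, where $\omega_q$ is the volume of $\Xi$. Each ball of radius $h/4$ thus has $\mu$-measure at most $1/(qN)$. Hence $D\ge h^2/16$ on a set of $\mu$-measure at least $1/2$, and
$$
4\int_{1/4}^{1/2}A(r)\,dr=\int D\,d\mu\ge h^2/32.\qquad\square
$$

## 3. Lower bounds

When $J$ is decreasing, the last term of (4) is negative whatever the nodes are. By Lemma 2.3 it cannot be made small with few nodes. It can be offset only by leaving a neighborhood of the origin free of nodes. In both examples, a further integrand detects such a neighborhood.

### 3.1. Data affine in the decision

Let $\nu$ have radial density $\frac14r^{-3/4}$, and let $\delta_0$ be the unit mass at the origin. Put
$$
P:=(1-\tau)\delta_0+\tau\nu,\qquad \tau:=\tfrac1{100},\qquad
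H_b(\xi):=\|\xi\|^b-\mathbb E_P\|\xi\|^b.
$$
Consider (1) with $n=m=1$, $l=4$ and
$$
Z=[0,1],\qquad f=z,\qquad
(F_1,F_2,F_3,F_4)=(z-H_{1/4},\ z+H_{1/4},\ z-H_{1/2},\ z+H_{1/2}).\tag{5}
$$

For a distribution $Q$ on $\Xi$, the constraint reads $z-\varepsilon_Q=0$, where
$$
\varepsilon_Q:=\max_{b\in\{1/4,\,1/2\}}|\mathbb E_Q[H_b]|\in[0,1].
$$
Thus $\mathcal F_Q=S_Q=\{\varepsilon_Q\}$, $V_Q=\varepsilon_Q$ and $V_P=0$, and (2) holds. The unique feasible point is M-stationary in the sense of [12, Definition 2.1]: give multiplier one to one active function and zero to the others. So $\varepsilon_Q$ is the error in the optimal value, the feasible point, the solution and the M-stationary point.

**Theorem 3.1.** *For problem (5) the following assertions hold for all $q\ge2$ and $N\ge1$.*

(i) *Every $Q\in\mathcal V_N(P)$ satisfies $|V_Q-V_P|\ge2^{-21}N^{-2/q}$.*

(ii) *Some $Q\in\mathcal V_N(P)$ satisfies $|V_Q-V_P|\le CN^{-2/q}$, where $C$ is an absolute constant.*

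(iii) *There is a distribution $Q$ with two atoms such that $d_{\mathcal G}(P,Q)=0$.*

**Proof.** Part (i). Let $Q=P\circ T^{-1}$ have node set $X$. Write $\varepsilon=\varepsilon_Q$, $\rho=d(0,X)$ and
$$
I:=\int_{\|y\|>\rho}D(y)\|y\|^{-3/2}\,\nu(dy)=\frac14\int_\rho^1A(r)r^{-9/4}\,dr.
$$
Since $d(y,X)\le\|y\|+\rho$, the number $I$ is finite.

Take $a\in[\rho,1]$ with $a>0$. For $\|y\|\le a$ we have $D(y)\le4a^2$ and $\|T(y)\|\le3a$. Also $\nu(B(0,a))=a^{1/4}$. Apply (4) with $g(r)=\sqrt r$, for which $J(r)=\frac18r^{-1/4}$. This gives
$$
\int\big(\|T(y)\|^{1/2}-\|y\|^{1/2}\big)\,\nu(dy)
\le\Big(\sqrt3+\frac14\Big)a^{3/4}-\frac1{64}\int_a^1A(r)r^{-9/4}\,dr.
$$
Put $a=\rho$, or let $a\downarrow0$ if $\rho=0$. The left side is then seen to be at most $2\sqrt\rho-I/16$. The atom contributes $(1-\tau)\sqrt\rho$ to $\mathbb E_Q[H_{1/2}]$, and $\mathbb E_Q[H_{1/2}]\ge-\varepsilon$. Hence
$$
\frac{\tau I}{16}\le\varepsilon+(1+\tau)\sqrt\rho.\tag{6}
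$$

We next bound $\rho$ by means of $H_{1/4}$. If $\|y\|\le\rho$, then $\|T(y)\|\ge\|y\|$. If $\|y\|>\rho$, the inequality $u^{1/4}-1\ge-|u-1|$ for $u\ge0$ gives
$$
\|T(y)\|^{1/4}-\|y\|^{1/4}\ge-\|y\|^{-3/4}\sqrt{D(y)}.
$$
By the Cauchy–Schwarz inequality,
$$
\varepsilon\ge\mathbb E_Q[H_{1/4}]\ge(1-\tau)\rho^{1/4}-\tau\sqrt I.
$$
Since $\varepsilon\le1$, it follows that
$$
(1+\tau)\sqrt\rho\le\frac{2(1+\tau)}{(1-\tau)^2}(\varepsilon^2+\tau^2I)\le3(\varepsilon+\tau^2I).\tag{7}
$$
As $\frac1{16}-3\tau>\frac1{32}$, inequalities (6) and (7) yield $\tau I\le128\,\varepsilon$.

If $\rho\le1/4$, Lemma 2.3 gives $I\ge\int_{1/4}^{1/2}A(r)\,dr\ge h^2/128$. Hence $\varepsilon\ge2^{-14}\tau h^2\ge2^{-21}h^2$. If $\rho>1/4$, then (7) gives $\frac12\le3(1+128\tau)\varepsilon\le7\varepsilon$, which is stronger.

Part (ii). Put $s_j=18h\,2^{-7j/8}$ for $j\ge0$. For each $j$ with $s_j\le2^{-j}$, choose a maximal $s_j$-separated subset of $B(0,2^{-j})$. By comparison of volumes it has at most
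$$
(3\cdot2^{-j}/s_j)^q=N\,6^{-q}\,2^{-jq/8}
$$
points. The sum of these numbers is at most $N/(36(1-2^{-1/4}))<N$. Let $X$ consist of the chosen points and the origin, so that $X$ has at most $N$ points.

If $2^{-j-1}<\|y\|\le2^{-j}$, then $d(y,X)\le s_j$; when $s_j>2^{-j}$, the origin is close enough. Consequently
$$
A(r)\le36^2h^2r^{7/4}.\tag{8}
$$

For $b\in\{1/4,1/2\}$ there is an absolute constant $C_0$ with
$$
\Big|u^b-1-\frac b2(u^2-1)\Big|\le C_0(u-1)^2,\qquad u\ge0,
$$
because the quotient has finite limits at $1$ and at $\infty$. Hence, for $\|y\|=r>0$,
$$
\Big|\|T(y)\|^b-r^b-\frac b2r^{b-2}\big(\|T(y)\|^2-r^2\big)\Big|\le C_0r^{b-2}D(y).
$$
Use (3) with $J(r)=\frac b4r^{b-3/4}$ and let $a\downarrow0$. The boundary term at $a$ tends to zero by (8). The atom contributes nothing, since $T(0)=0$. With absolute constants $C_1$ and $C$, we obtain from (8)
$$
|\mathbb E_Q[H_b]|\le C_1\Big(A(1)+\int_0^1A(r)r^{b-11/4}\,dr\Big)\le Ch^2.
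$$

Part (iii). Under $\nu$, the variable $\|\xi\|^{1/4}$ is uniform on $[0,1]$. So $\mathbb E_P\|\xi\|^{1/4}=\tau/2$ and $\mathbb E_P\|\xi\|^{1/2}=\tau/3$. Both moments are reproduced by putting mass $3\tau/4$ at a point of norm $(2/3)^4$ and the rest at the origin. □

### 3.2. Lipschitz and smooth data

Problem (5) is not Lipschitz in $\xi$, a property used in the proof of [12, Corollary 1]. Its distribution also has an atom, which [12, Corollary 2] excludes. The next example removes both features.

Put $\Lambda(r):=\log(e/r)$. Let $P$ have radial density $1/(r\Lambda(r)^2)$, so that
$$
P(\|\xi\|\le r)=1/\Lambda(r),\qquad0<r\le1.\tag{9}
$$
Its Lebesgue density is $p(y)=\big(q\omega_q\|y\|^q\Lambda(\|y\|)^2\big)^{-1}$. The map $r\mapsto r\Lambda(r)$ is an increasing bijection of $(0,1]$, and $\Lambda\ge1$ there. Therefore
$$
p\ge\frac1{q\omega_q},\qquad\|\nabla\log p(y)\|\le\frac{q+2}{\|y\|}.\tag{10}
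$$
In particular, $P$ satisfies the small-ball condition of [12, Proposition 2] with exponent $q$.

Fix an integer $k\ge1$ and define
$$
\psi(u):=(1-u^2)_+^{k+1},\qquad
\Psi(t,\xi):=\operatorname{sgn}(t)\,|t|^k\,\psi(\|\xi\|/|t|),\qquad\Psi(0,\xi):=0.
$$
Let $H(t,\xi):=\Psi(t,\xi)-\mathbb E_P[\Psi(t,\xi)]$. Consider (1) with $n=l=2$, $m=1$, $z=(t,v)$ and
$$
Z=[-1,1]\times[0,1],\qquad f=v-2H(t,\xi),\qquad F_1=v,\qquad F_2=v-H(t,\xi).\tag{11}
$$

The function $\Psi$ is $C^k$ away from $(0,0)$ and positively homogeneous of degree $k$ in $(t,\xi)$. Hence the data are of class $C^{k-1,1}$ jointly in $(z,\xi)$. For $k=1$ they are Lipschitz with an absolute constant.

Set $\phi_Q(t):=\mathbb E_Q[H(t,\xi)]$ and $\varepsilon_Q:=\max_{|t|\le1}|\phi_Q(t)|$.

**Theorem 3.2.** *For problem (11) with distribution (9), the following assertions hold.*

(i) *Conditions (2) are satisfied, and for every distribution $Q$ on $\Xi$,*
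$$
|V_Q-V_P|=\operatorname{dist}_D(S_Q,S_P)=\operatorname{dist}_H(\mathcal F_Q,\mathcal F_P)=\tfrac12d_{\mathcal G}(P,Q)=\varepsilon_Q.
$$

(ii) *There is $c_k>0$, depending only on $k$, such that for all $q\ge2$, $N\ge1$ and $Q\in\mathcal V_N(P)$,*
$$
\varepsilon_Q\ge c_k\,\frac{N^{-2k/q}}{(1+q^{-1}\log N)^{k+2}}.\tag{12}
$$

**Proof.** Part (i). The function $\phi_Q$ is continuous and odd, and $|\phi_Q|\le1$. The constraint reads $v-\phi_Q(t)_+=0$. So $\mathcal F_Q$ is the graph of $(\phi_Q)_+$, and the error bound holds. Since $\phi_P=0$, we have $\mathcal F_P=S_P=[-1,1]\times\{0\}$ and $V_P=0$, and the growth condition holds.

On $\mathcal F_Q$ the objective equals $(\phi_Q)_+-2\phi_Q$. Its minimum is $-\varepsilon_Q$, and every minimizer has $v=\varepsilon_Q$. The equalities follow.

Part (ii). Let $Q=P\circ T^{-1}$ have node set $X$. Put $\lambda=(3/4)^k$ and $K=2(k+1)$. Define $\rho\in(0,1)$ by
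$$
\rho\Lambda(\rho)=\lambda h^2/6144.\tag{13}
$$
In particular $\rho<1/4$. For $0<t\le1$ let
$$
E(t):=\int\psi(\|y\|/t)\,(Q-P)(dy),
$$
so that $\phi_Q(t)=t^kE(t)$. We claim that
$$
\max_{\rho\le t\le1}t|E(t)|\ge\frac{\psi(1/2)}2\,\frac{\rho}{\Lambda(\rho)^2}.\tag{14}
$$

If $d(0,X)\ge\rho$, then $\psi(\|\cdot\|/\rho)$ vanishes at every node. Hence
$$
|E(\rho)|\ge\frac{\psi(1/2)}{\Lambda(\rho/2)}\ge\frac{\psi(1/2)}{2\Lambda(\rho)},
$$
which gives (14).

If $d(0,X)<\rho$, consider
$$
g(r):=-\int_\rho^1\psi(r/t)\,\Lambda(t)^2\,dt.
$$
Each function $s\mapsto(1-s/t^2)_+^{k+1}$ is convex, so $s\mapsto g(\sqrt s)$ is concave. Write $\kappa(u):=-\psi'(u)/u=K(1-u^2)_+^k$. For $r>0$, the substitution $u=r/t$ gives
$$
g'(r)=\int_r^{r/\rho}\kappa(u)\,\Lambda(r/u)^2\,du,\qquad\text{so}\qquad0\le g'\le K\Lambda(\rho)^2.
$$
For $\|y\|\le\rho$ we have $d(y,X)\le2\rho$. By (9),
$$
\int_{\|y\|\le\rho}\big[g(\|T(y)\|)-g(\|y\|)\big]\,P(dy)\le2K\rho\Lambda(\rho).\tag{15}
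$$

For $\rho\le r\le1$, the function $J$ of Lemma 2.2(ii) is
$$
J(r)=\frac{g'(r)}{\Lambda(r)^2}=\int_r^1\kappa(u)\Big(1+\frac{\log u}{\Lambda(r)}\Big)^2du.
$$
For $r\le u\le1$, the expression in parentheses lies in $(0,1]$ and is nonincreasing in $r$. At $u=r$ it equals $1/\Lambda(r)$. Therefore
$$
0\le J(r)\le K,\qquad J'(r)\le-\kappa(r)/\Lambda(r)^2\le0.
$$
On $[1/4,1/2]$ we have $\kappa\ge K\lambda$ and $\Lambda^2<6$, and thus $J'(r)/(2r)\le-K\lambda/6$. Now apply (4) with $a=\rho$. Using $A(\rho)\le4\rho^2$, Lemma 2.3 and (13), we get
$$
\int_{\|y\|>\rho}\big[g(\|T(y)\|)-g(\|y\|)\big]\,P(dy)
\le2K\rho-\frac{K\lambda h^2}{768}\le-6K\rho\Lambda(\rho).\tag{16}
$$
Adding (15) and (16) and using the definition of $g$ gives
$$
\int_\rho^1E(t)\Lambda(t)^2\,dt\ge4K\rho\Lambda(\rho).
$$
Since $\int_\rho^1\Lambda(t)^2t^{-1}dt\le\Lambda(\rho)^3/3$, some $t\in[\rho,1]$ satisfies $tE(t)\ge12K\rho/\Lambda(\rho)^2$. This proves (14).

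By (13) and (14),
$$
\varepsilon_Q\ge\frac{\psi(1/2)}2\,\frac{\rho^k}{\Lambda(\rho)^2}
=\frac{\psi(1/2)}2\Big(\frac{\lambda}{6144}\Big)^k\frac{h^{2k}}{\Lambda(\rho)^{k+2}}.
$$
Finally, $\Lambda(\rho)\le2\rho^{-1/2}$ and (13) imply $\sqrt\rho\ge\lambda h^2/12288$. Hence $\Lambda(\rho)\le C_k\Lambda(h)$, with $C_k$ depending only on $k$. As $\Lambda(h)=1+q^{-1}\log N$, we arrive at (12). □

## 4. Random approximation

The bounds of Section 3 hold for every realization of any random procedure for choosing nodes. We now show that, for $k=1$, the sampling procedure of [12, Corollary 2] attains (12) up to logarithmic factors. The second-order cancellation used here is familiar from nearest neighbor matching [1, 19]. We give a proof because our integrands are only Lipschitz and our density is unbounded.

Two standard facts are needed. The first is the cone covering lemma [7, Lemma 11.1]. There is $\Gamma_q<\infty$ such that, for every distribution $P$ on $\mathbb R^q$, every $x$ and every $\eta>0$,
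$$
P\{y:P(B(y,\|x-y\|))\le\eta\}\le\Gamma_q\eta.\tag{17}
$$
The second is McDiarmid's inequality [14]. If a function $W$ of $N$ independent variables changes by at most $c$ when one variable is changed, then
$$
\operatorname{Prob}(|W-\mathbb EW|>s)\le2e^{-2s^2/(Nc^2)}.
$$

**Proposition 1.** *Assume: (a) $f$ and $F_i$ are Lipschitz on $Z\times\Xi$; (b) $P$ has a density $p\in C^1(\Xi\setminus\{0\})$ with $\inf p>0$ and $\|\nabla\log p(y)\|\le M/\|y\|$ for some $M$. Let $P_N$ be the Voronoi projection of $P$ on $N\ge2$ independent samples from $P$. Then there is $C$, independent of $N$, such that with probability at least $1-1/N$,*
$$
d_{\mathcal G}(P,P_N)\le CN^{-2/q}(\log N)^{1+2/q}.
$$

**Proof.** We may assume that $N$ is large. Constants $C$ may depend on $q$ and on the problem. Put $\eta=4(\log N)/N\le1/2$. For $y\in\Xi$ define $R(y)$ by $P(B(y,R(y)))=\eta$. For $s\le2$, the set $\Xi\cap B(y,s)$ contains a ball of radius $s/2$. Hence $\bar R:=\sup R\le C\eta^{1/q}$.

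Fix a function $g$ with Lipschitz modulus one, and let $Y:=\int g\,d(P_N-P)$.

*Step 1: the mean.* Put $\pi(y,x):=P(B(y,\|x-y\|))$. For fixed $y$ and $x\sim P$, this variable is uniform on $[0,1]$. Conditioning on the nearest sample gives
$$
\mathbb EY=N\iint(g(x)-g(y))(1-\pi(y,x))^{N-1}P(dx)P(dy).
$$
Interchanging $x$ and $y$ and averaging the two expressions, we obtain
$$
|\mathbb EY|\le N\iint\|x-y\|\big[(1-\pi(y,x))^{N-1}-(1-\pi(x,y))^{N-1}\big]_+P(dx)P(dy).
$$
The pairs with $\pi(y,x)>\eta$ contribute at most $2(1-\eta)^N\le2N^{-4}$. The other pairs have $\|x-y\|\le R(y)$. For them, Bernoulli's inequality bounds the bracket by $(1-\pi(y,x))^{N-1}\min\{1,2N\Delta(y)\}$, where
$$
\Delta(y):=\sup_{x\in\Xi\cap B(y,R(y))}\big(\pi(x,y)-\pi(y,x)\big)_+.
$$
Therefore
$$
|\mathbb EY|\le2N^{-4}+\int R(y)\min\{1,2N\Delta(y)\}\,P(dy).\tag{18}
$$
We estimate the integral over three regions that cover $\Xi$.

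First let $4R(y)\le\min\{\|y\|,1-\|y\|\}$. Then $B(y,2R(y))\subset\Xi$, and $\|\nabla\log p\|\le2M/\|y\|$ on this ball. It follows that $p(y)R(y)^q\le C\eta$. Translation by $x-y$ also gives $\Delta(y)\le C\eta R(y)/\|y\|$. So this region contributes at most
$$
C\eta^{2/q}\log N\int_\Xi p(y)^{1-2/q}\|y\|^{-1}dy.
$$
By Hölder's inequality, the last integral is at most $\big(\int_\Xi\|y\|^{-q/2}dy\big)^{2/q}<\infty$.

Next let $1-\|y\|<4R(y)$. Since $p$ is bounded near the unit sphere, this region contributes at most $C\bar R^2$.

Finally let $\|y\|<4R(y)$. Divide each shell $\{2^{-j-1}<\|y\|\le2^{-j}\}$ into at most $C$ pieces of diameter at most $2^{-j-3}$. A piece containing such a point $y$ lies in $B(y,R(y))$, so it has probability at most $\eta$. The $O(\log N)$ shells that meet $\{\|y\|>\eta\}$ thus contribute at most $C\bar R\eta\log N$. The ball $B(0,\eta)$ contributes at most $2\eta$, because either its probability is at most $\eta$ or $R\le2\eta$ on it.

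As $q\ge2$, inequality (18) now gives $|\mathbb EY|\le C\eta^{2/q}\log N$.

*Step 2: the fluctuation.* Let $X$ be the sample, and put
$$
W:=\int_{d(y,X)\le R(y)}\big(g(T(y))-g(y)\big)P(dy),\qquad U:=P\{y:d(y,X)>R(y)\}.
$$
Then $|Y-W|\le2U$, the variable $U$ does not depend on $g$, and $\mathbb EU\le N^{-4}$. In particular $\operatorname{Prob}(U>1/N)\le N^{-3}$.

Suppose one node $x$ is replaced by $x'$. Up to a null set, this changes the truncated integrand only where $\pi(y,x)\le\eta$ or $\pi(y,x')\le\eta$, and there by at most $2\bar R$. By (17), $W$ changes by at most $4\Gamma_q\eta\bar R$. McDiarmid's inequality shows that, with probability at least $1-2N^{-n-2}$,
$$
|W-\mathbb EW|\le C\bar R\eta\sqrt{N\log N}\le C\eta^{1/q+1/2}\log N\le C\eta^{2/q}\log N.
$$

*Step 3: uniformity.* Take a $1/N$-net of $Z$ with $O(N^n)$ points. Apply Steps 1 and 2, after rescaling, to the functions of $\mathcal G$ with $z$ in this net. By the union bound, the estimates hold simultaneously with probability $1-O(N^{-2})$. By (a), passing from the net to $Z$ adds $O(1/N)$ to the error. □

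**Corollary 1.** *Consider problem (11) with $k=1$ and distribution (9). Then the following assertions hold.*

(i) *For $q\ge2$ and $N\ge2$, with $c_1$ absolute and $C_q$ depending only on $q$,*
$$
c_1\frac{N^{-2/q}}{(1+q^{-1}\log N)^3}\le\inf_{Q\in\mathcal V_N(P)}|V_Q-V_P|\le C_qN^{-2/q}(\log N)^{1+2/q}.
$$

(ii) *There is an absolute constant $C$ such that, if $0<\epsilon<1$ and*
$$
N\le\big(C\epsilon\log^3(e/\epsilon)\big)^{-q/2},
$$
*then $|V_Q-V_P|\ge\epsilon$ for every $Q\in\mathcal V_N(P)$.*

(iii) *The empirical distribution $\hat P_N$ of $N$ independent samples from $P$ satisfies, for all $q\ge2$, $N\ge1$ and $\epsilon>0$,*
$$
\operatorname{Prob}\big(|V_{\hat P_N}-V_P|>\epsilon\big)\le2e^{-2N\epsilon^2}.
$$

*The same statements hold for the deviation of the solution sets and for the Hausdorff distance of the feasible sets.*

**Proof.** Part (i) follows from Theorem 3.2, (10) and Proposition 1.

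Part (ii). Take $C=\max\{1,1/c_1\}$. The hypothesis says that $h^2\ge C\epsilon\Lambda(\epsilon)^3$. Hence $h\ge\epsilon$ and $\Lambda(h)\le\Lambda(\epsilon)$. By (12), $\varepsilon_Q\ge c_1h^2/\Lambda(h)^3\ge\epsilon$.

Part (iii). For each $t$, the function $\Psi(t,\cdot)$ is a continuous monotone function of $\|\xi\|$ with total variation at most one. Integration by parts gives
$$
\varepsilon_Q\le\sup_r\big|Q(\|\xi\|\le r)-P(\|\xi\|\le r)\big|.
$$
For $Q=\hat P_N$, the right side exceeds $\epsilon$ with probability at most $2e^{-2N\epsilon^2}$, by the Dvoretzky–Kiefer–Wolfowitz inequality with Massart's constant [13].

The last statement follows from Theorem 3.2(i). □

In this example, the probabilities estimated in [12, Corollary 2] are equal to one throughout the range in part (ii). For small fixed $\epsilon$, that range grows exponentially with $q$. Moreover, for $q>4$, a random sample with equal weights converges faster than the best possible nodes with Voronoi weights.

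## REFERENCES

[1] A. Abadie and G. W. Imbens, Large sample properties of matching estimators for average treatment effects, *Econometrica*, 74 (2006), 235–267.

[2] E. Asplund, Čebyšev sets in Hilbert space, *Trans. Amer. Math. Soc.*, 144 (1969), 235–240.

[3] D. Bertsimas and N. Mundru, Optimization-based scenario reduction for data-driven two-stage stochastic optimization, *Oper. Res.*, 71 (2023), 1343–1361.

[4] S. I. Birbil, G. Gürkan and O. Listes, Solving stochastic mathematical programs with complementarity constraints using simulation, *Math. Oper. Res.*, 31 (2006), 739–760.

[5] L. Devroye and L. Györfi, *Nonparametric Density Estimation: The $L_1$ View*, Wiley, 1985. (Original source of the lemma quoted from [7].)

[6] S. Dereich, T. Müller-Gronbach and K. Ritter, Infinite-dimensional quadrature and quantization, preprint, 2006, arXiv:math/0601240.

[7] L. Devroye, L. Györfi and G. Lugosi, *A Probabilistic Theory of Pattern Recognition*, Springer, 1996.

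[8] J. Dupačová, N. Gröwe-Kuska and W. Römisch, Scenario reduction in stochastic programming: An approach using probability metrics, *Math. Program.*, 95 (2003), 493–511.

[9] S. Graf and H. Luschgy, *Foundations of Quantization for Probability Distributions*, Lecture Notes in Mathematics 1730, Springer, 2000.

[10] R. Henrion and W. Römisch, Problem-based optimal scenario generation and reduction in stochastic programming, *Math. Program.*, 191 (2022), 183–205.

[11] V. Lemaire, T. Montes and G. Pagès, New weak error bounds and expansions for optimal quantization, arXiv:1903.10330.

[12] Y. Liu, Quantitative stability analysis of stochastic mathematical programs with vertical complementarity constraints, *Numer. Algebra Control Optim.*, 8 (2018), 451–460.

[13] P. Massart, The tight constant in the Dvoretzky–Kiefer–Wolfowitz inequality, *Ann. Probab.*, 18 (1990), 1269–1283.

[14] C. McDiarmid, On the method of bounded differences, in *Surveys in Combinatorics, 1989*, Cambridge University Press, 1989, 148–188.

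[15] E. Novak, *Deterministic and Stochastic Error Bounds in Numerical Analysis*, Lecture Notes in Mathematics 1349, Springer, 1988.

[16] G. Pagès and B. Wilbertz, Intrinsic stationarity for vector quantization: Foundation of dual quantization, *SIAM J. Numer. Anal.*, 50 (2012), 747–780.

[17] G. Ch. Pflug and A. Pichler, Approximation of multistage stochastic processes, preprint, 2026, arXiv:2611.35763.

[18] N. Rujeerapaiboon, K. Schindler, D. Kuhn and W. Wiesemann, Scenario reduction revisited: Fundamental limits and guarantees, *Math. Program.*, 191 (2022), 207–242.

[19] S. Viel, L. Truquet and I. Yamane, Convergence rate for nearest neighbour matching: Geometry of the domain and higher-order regularity, preprint, 2025, arXiv:2504.21633.
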